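# An exact entropy threshold for informative abstention in a crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the risk formula of Setoudehtazangi and McLachlan for informative abstention extends when queries are spread over many annotators. Each of $n$ annotators receives $m$ independently selected queries and has an individual logistic response model with an intercept and $s$ slopes. These coefficients may depend on the items shown. We find the exact local minimax classification risk. An annotator's abstentions contribute their full nuisance-adjusted information if $mh$ exceeds $s\log\log n$ by a fixed factor, where $h$ is the mean Shannon entropy of one response. They contribute nothing if $mh$ falls short by a fixed factor. The lower bound holds for every classifier, and an explicit estimator attains it. The resulting design criterion is not convex. In the binary model, two sequentially matched queries per annotator recover information that no fixed number of independent queries can supply.

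**Keywords:** Active learning, Abstention, Incidental parameters, Minimax lower bound, Fisher information, Classification risk

## 1 Introduction

Labels are often collected from a crowd in which each worker sees few items. Workers differ in how readily they decline an item, and their strictness can depend on the batch they receive. When abstention follows classification uncertainty, it is evidence about the classifier. We ask how much of this evidence survives when every worker has a separate response model, and whether query allocation can protect it.

Yan et al. (2016) show that abstentions can reduce query complexity. Ahfock and McLachlan (2020) and Wang et al. (2026) quantify the information in uncertainty-dependent missing labels. Our starting point is the analysis of Setoudehtazangi and McLachlan (2026), henceforth SM. They express the efficient information per query as $I_L+I_R$, the sum of a returned-label term and a nuisance-adjusted response term, and they optimize the associated classification risk. Their nuisance parameter has fixed dimension. Their application gives each annotator an intercept and two slopes, but treats the annotators separately and leaves joint allocation open.

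Pooling many annotators creates an incidental-parameter problem (Neyman and Scott 1948). Conditioning removes individual logistic intercepts, and Chamberlain (2010) shows how special this case is. With individual slopes on continuous regressors, the sufficient statistic almost surely determines the whole response pattern, so conditioning leaves nothing.

The closest results concern long panels. Hahn and Newey (2004) correct the leading bias. Bonhomme et al. (2024) extend the projected scores of Waterman and Lindsay (1996) and allow $n=o(m^q)$ for any fixed $q$. Dhaene and Weidner (2023) construct approximate moment conditions for discrete outcomes. For average effects in a random-coefficient binary model, Beyhum et al. (2026) obtain bias exponentially small in $m$, which corresponds to workloads of order $\log n$. These methods cover more general models than ours. They do not identify the smallest workload at which efficiency is possible.

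For the logistic response model we obtain this workload with its exact constant, together with the efficiency bound on both sides of it. Let $G$ be the distribution of the coefficients $\eta$ in the crowd. If $m/\log\log n\to c$, the information per query is

$$
I_c=\int\bigl[I_L(\eta)+\mathbf 1\{c\,h(\eta)>s\}\,I_R(\eta)\bigr]\,dG(\eta). \tag{1.1}
$$

Each annotator therefore contributes all of the response information or none of it. Above the threshold, the incidental parameters cost nothing beyond the adjustment already made by SM. Because the threshold depends on the design through $h$, the constant also changes the acquisition problem.

The proofs connect efficient estimation with random subset sums. The contrast between injective and equidistributed subset sums is familiar from Impagliazzo and Naor (1996) and Borgs et al. (2001). Truncation to typical sequences, which replaces collision entropy by Shannon entropy, is a standard device in information theory. Our estimator is a localized projected score of growing order. The new steps are a perturbation of $G$ that cancels the score of every isolated response pattern, and a proof that polynomials of degree $\log n$ cannot predict the efficient score above the threshold.

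Section 2 gives the model and Section 3 the main theorem. Sections 4 and 5 describe the lower-bound construction and the estimator. Section 6 examines acquisition in the binary model. Proofs are collected in the Supplementary Material.

## 2 Statistical framework and annotator-specific response

The classifier is multinomial logistic,

$$
\Pr_\theta(Z=z\mid Y=y)=\tau_z(y;\theta)\propto\exp\{\theta^\top f_z(y)\}.
$$

The parameter lies in a compact box $\Theta\subset\mathbb R^d$ with interior point $\theta_0$. The feature law $P_Y$ does not involve $\theta$. Write $J(y;\theta)$ for the Fisher information in a label.

As in SM, a design $a$ selects units independently, with budget $\rho=E\,a(Y)$. Queried features are thus iid with law $dQ=a\,dP_Y/\rho$. Annotator $j\le n$ receives the batch $Y_j=(Y_{j1},\dots,Y_{jm})$, and $N=nm$ is the total number of queries. The response indicator $R_{jt}$ has success probability $r(Y_{jt};\theta,\eta_j)$, where

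$$
\operatorname{logit}r(y;\theta,\eta)=\eta^\top x(y;\theta),\qquad x=(1,u^\top)^\top,\qquad u(y;\theta)\in\mathbb R^s .
$$

Here $s\ge1$, and $\eta_j$ lies in a known compact box $\mathcal H$ with nonempty interior. SM take $u$ to be predictive entropy in their simulations, and add narrative length in their application.

Given all features and coefficients, responses and labels are independent with the stated probabilities. The label $Z_{jt}$ is observed when $R_{jt}=1$.

Let $d_\theta$ be the plug-in rule. The excess risk of a rule $d$ is

$$
\mathcal E(d;\theta)=\int\Bigl\{\max_z\tau_z(y;\theta)-\tau_{d(y)}(y;\theta)\Bigr\}\,dP_Y(y).
$$

We assume the following throughout.

**(A1)** On the support of $Q$, the functions $f_z$ and $u$, and the first two $\theta$-derivatives of $u$, are bounded uniformly in $\theta$. Also $E_QJ(Y;\theta_0)\succ0$ and $\int|f_z|^2dP_Y<\infty$.

**(A2)** Under $Q$, $u(Y;\theta_0)$ has a Lebesgue density $p$ with $\int p\log^+p<\infty$.

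**(A3)** Ties for the most probable class at $\theta_0$ are $P_Y$-null. For some $H_R\succeq0$,

$$
\mathcal E(d_{\theta'};\theta)=\tfrac12(\theta'-\theta)^\top H_R(\theta'-\theta)+o(|\theta-\theta_0|^2+|\theta'-\theta_0|^2).
$$

The last condition is the risk expansion of SM with the true parameter allowed to move.

We treat the $\eta_j$ as fixed effects, so their relation to the features is unrestricted. A *crowd* is any conditional law of $(\eta_1,\dots,\eta_n)$ given all the batches. Let $G_n$ be the empirical distribution of the coefficients. Fix a distribution $G$ on $\mathcal H$ whose density $g$ is bounded away from zero and infinity. Let $\mathcal G_n$ consist of the crowds for which the expected bounded-Lipschitz distance between $G_n$ and $G$ is at most $1/\log n$.

## 3 Efficient information and classification risk in a crowd

Evaluate all quantities at $\theta_0$. Put $w=r(1-r)$, $\dot x=\partial x/\partial\theta^\top$ and $q=\dot x^\top\eta$. Define

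$$
B_\eta=E_Q(wqx^\top)\{E_Q(wxx^\top)\}^{-1},
$$

$$
I_L(\eta)=E_Q(rJ),\qquad I_R(\eta)=E_Q\{w(q-B_\eta x)(q-B_\eta x)^\top\}.
$$

The efficient information of SM for a single oracle is $\rho\{I_L(\eta)+I_R(\eta)\}$. The additional quantity needed for a crowd is the *response entropy*

$$
h(\eta)=-E_Q\{r\log r+(1-r)\log(1-r)\}.
$$

This function is real analytic and nonconstant on $\mathbb R^{s+1}$, so its level sets are $G$-null.

Define the local minimax risk by

$$
\mathcal R_n(M)=\inf_{\widehat d}\ \sup_{|\theta-\theta_0|\le M/\sqrt N}\ \sup_{\mathcal G_n}\ 2N\,E\,\mathcal E(\widehat d;\theta),
$$

where the infimum is over all data-dependent classifiers.

**Theorem 3.1.** *Let $n\to\infty$ and $m/\log\log n\to c\in[0,\infty)$, and define $I_c$ by (1.1). Then*

$$
\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(M)\ge\operatorname{tr}(H_RI_c^{-1}).
$$

*If also $m\to\infty$, then for every $M$,*

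$$
\limsup_{n\to\infty}\mathcal R_n(M)\le\operatorname{tr}(H_RI_c^{-1}).
$$

The two bounds are proved in Supplementary Sections S1.2 and S1.5. The growth condition on $m$ remains in force in Sections 4 and 5.

If $c\max_{\mathcal H}h\le s$, no procedure improves on the returned-label likelihood. This includes every fixed workload. If $c\min_{\mathcal H}h\ge s$, the full information of SM is available, although there are of order $N/\log\log N$ nuisance parameters. Between these values, annotators become informative in decreasing order of response entropy.

## 4 Loss of response information below the threshold

For one annotator, the coefficients act on the pattern $R\in\{0,1\}^m$ through the statistic

$$
T_\theta(R)=\sum_{t=1}^mR_t\,x(Y_t;\theta)\in\mathbb Z\times\mathbb R^s .
$$

The threshold can be understood as follows. Small changes in the coefficient distribution can imitate any function of $T_\theta$ down to a resolution of about $1/\log n$. A typical pattern shares its unit cell with about $e^{mh}$ others. It is therefore alone at that resolution when $e^{mh}\ll(\log n)^s$, and its score can then be cancelled.

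**Proposition 4.1.** *There are measurable functions $v_n(\eta\mid Y)\in\mathbb R^d$ of the coefficients and the batch, with*

$$
\int_{\mathcal H}v_n\,d\eta=0,\qquad \sup|v_n|\le n^{o(1)},
$$

*that have the following property. In the submodel where $\theta=\theta_0+\Delta$ and $\eta$ has conditional density $g-\Delta^\top v_n$ given $Y$, the Fisher information in $(Y,R)$ at $\Delta=0$ is at most*

$$
m\Bigl\{\int_{ch>s}I_R\,dG+o(1)\,\mathrm{Id}\Bigr\}.
$$

Supplementary Section S1.1 contains the proof.

The lower bound needs very little dependence between annotators and their batches. For $|\Delta|\le M/\sqrt N$, the conditional density differs from $g$ by at most $N^{-1/2+o(1)}$.

## 5 Efficient estimation above the threshold

Put $k=\lceil\log n\rceil$. Divide $\mathbb Z\times\mathbb R^s$ into *cells* $\{l\}\times(l'+[0,1)^s)$, with $l\in\mathbb Z$ and $l'\in\mathbb Z^s$. Let $\mathcal P_k$ be the space of functions that are polynomials of degree at most $k$ on each cell.

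Fix a batch and a trial value $\vartheta$. The *window* $W(R)$ is the set of patterns whose statistic lies in the same cell as $T_\vartheta(R)$. Let $T_W$ be the lower corner of that cell. Choose $\widehat\eta_W\in\mathcal H$ measurably to minimize

$$
\Bigl|T_W-\sum_t r(Y_t;\vartheta,\eta)\,x(Y_t;\vartheta)\Bigr|.
$$

Let $\Pi_\vartheta$ be the orthogonal projection of $\ell^2(\{0,1\}^m)$ onto $\{\varphi\circ T_\vartheta:\varphi\in\mathcal P_k\}$. Applying it entrywise, set

$$
D_\vartheta=(\mathrm{Id}-\Pi_\vartheta)\sum_tR_t\,\dot x(Y_t;\vartheta)^\top,
$$

$$
\chi_\vartheta(R)=\mathbf 1\{|W(R)|>k^s\}\,D_\vartheta(R)\,\widehat\eta_{W(R)} .
$$

We compare $\chi_\vartheta$ with the efficient response score at $\theta_0$,

$$
S_\eta=\sum_t(R_t-r_t)(q_t-B_\eta x_t).
$$

Write $\iota(\eta)=\mathbf 1\{ch(\eta)>s\}$.

**Proposition 5.1.** *Suppose $m\to\infty$. The following hold for large $n$, uniformly over $|\vartheta-\theta_0|\le n^{-1/4}$.*

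*(i) For every batch and every $\eta\in\mathcal H$,*

$$
|E_{\vartheta,\eta}(\chi_\vartheta\mid Y)|\le n^{-2},\qquad E_{\vartheta,\eta}(|\chi_\vartheta|^2\mid Y)\le Cm,\qquad|\chi_\vartheta|\le n^{o(1)}.
$$

*(ii) For each $\gamma>0$ there are sets $\Omega_n$ of batches with $Q^m(\Omega_n)\to1$ such that*

$$
E_{\theta_0,\eta}\bigl(|\chi_\vartheta-\iota(\eta)S_\eta|^2\mid Y\bigr)=o(m),
$$

*uniformly over $Y\in\Omega_n$ and $|ch(\eta)-s|\ge\gamma$.*

The proof occupies Supplementary Sections S1.3 and S1.4.

Let $\widetilde\theta$ be the maximizer of the returned-label likelihood, rounded to the nearest point of $\Theta\cap N^{-1/2}\mathbb Z^d$. Write $\Lambda_j(\vartheta)=\sum_tR_{jt}\nabla\log\tau_{Z_{jt}}(Y_{jt};\vartheta)$ for the label score, and define

$$
X(\vartheta)=N^{-1/2}\sum_j\{\Lambda_j(\vartheta)+\chi_{\vartheta,j}\},
$$

$$
\widehat I(\vartheta)=N^{-1}\sum_j\Bigl\{\sum_tR_{jt}J(Y_{jt};\vartheta)+\chi_{\vartheta,j}\chi_{\vartheta,j}^\top\Bigr\}.
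$$

The estimator $\widehat\theta$ is the projection onto $\Theta$ of

$$
\widetilde\theta+N^{-1/2}\widehat I(\widetilde\theta)^{-1}X(\widetilde\theta),
$$

or $\widetilde\theta$ if the matrix is singular. It does not use $\theta_0$, $G$ or $c$. Its construction enumerates only $2^m\le(\log n)^{O(1)}$ patterns per annotator.

**Theorem 5.2.** *Suppose $m\to\infty$. For any true values $\theta_n=\theta_0+O(N^{-1/2})$, and any crowds with $G_n\to G$ weakly in probability,*

$$
\sqrt N(\widehat\theta-\theta_n)\Rightarrow\mathcal N(0,I_c^{-1}),\qquad 2N\,E\,\mathcal E(d_{\widehat\theta};\theta_n)\to\operatorname{tr}(H_RI_c^{-1}).
$$

See Supplementary Section S1.5 for the proof.

A crowd may repeat coefficients. Workloads with $m/\log\log n\to\infty$ can therefore be cut into blocks of length $\lceil c\log\log N\rceil$, with $c\min h>s$, and the full information is again attained.

## 6 Binary logistic illustration

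Consider the binary model of SM, with $\tau(y)=\sigma\{\beta(y-b)\}$, where $\sigma$ is the logistic function and $\beta_0>0$. The single response regressor $u$ is predictive entropy. Let $P_Y$ have a continuous positive density and finite variance. Let $Q$ have a bounded, compactly supported density that is symmetric about $b_0$.

Write $\omega=\beta_0(y-b_0)$. Since $du/d\omega=-\omega\tau(1-\tau)$, we have $p(u)\le C(\log2-u)^{-1/2}$, which gives (A2). Integrating $|2\tau-1|$ between two boundaries gives (A3), with a risk proportional to the squared boundary error.

By symmetry, both information matrices are diagonal in the coordinates $(b,\beta)$. Their boundary entries are

$$
i_L(\eta)=\beta_0^2E_Q\{r\tau(1-\tau)\},\qquad i_R(\eta)=\beta_0^2\eta_1^2E_Q\{w\,\omega^2\tau^2(1-\tau)^2\}.
$$

The minimax risk is proportional to $1/\int(i_L+\iota\,i_R)\,dG$.

Take $\mathcal H$ to be a small box around $(1.786,-5)$, the strong-response setting of SM, and concentrate $Q$ near $|\omega|=2$. Then $r\approx0.49$, $h\approx0.693$ and $1+i_R/i_L\approx6.4$. The risk falls by this factor as $c$ passes about $1.44$. The factor is unbounded if $\eta_1\to-\infty$ while $r$ is kept near $1/2$ on the support of $Q$.

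Now move a fraction of the queries to $|\omega|\approx4$, where the response entropy is about $0.51$. For small $\epsilon$, choose $c$ so that the threshold lies at fraction $\epsilon/2$, and then shrink $\mathcal H$. The fractions $0,\epsilon,2\epsilon$ give risks in the approximate ratio $1:6.4:6.4$. The convexity behind the allocation theorem of SM therefore fails in a crowd.

The loss can be avoided by selecting the queries within a batch jointly. Suppose the learner may query at chosen feature values. Fix $\eta^\circ$ and put $i^\circ=i_L(\eta^\circ)+i_R(\eta^\circ)$.

Starting from $b_1=b_0$, draw $y_j$ independently from the $Q$-law of $|Y-b_0|$. Show annotator $j$ the two points $b_j\pm y_j$. With $\tau_j=\sigma(\beta_0y_j)$ and $\lambda_j=-\eta_1^\circ\beta_0y_j\tau_j(1-\tau_j)$, compute

$$
X_j=R_+(\lambda_j+Z_+-\tau_j)-R_-(\lambda_j+1-Z_--\tau_j).
$$

Let $b_{j+1}$ be the projection of $b_j-\beta_0X_j/(2i^\circ j)$ onto $[b_0-\epsilon_0,b_0+\epsilon_0]$. This is a stochastic approximation scheme in the sense of Robbins and Monro (1951).

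**Proposition 6.1.** *For each $\epsilon>0$ there is $\epsilon_0>0$ such that, with $N=2n$,*

$$
\limsup_{n\to\infty}\ \sup\ N\,E(b_{n+1}-b)^2\le(1+\epsilon)/i^\circ .
$$

*The supremum is over $|b-b_0|\le\epsilon_0$, $|\beta-\beta_0|\le\epsilon_0$ and $|\eta_j-\eta^\circ|\le\epsilon_0$. Each $\eta_j$ may depend on the past and on the pair shown.*

Supplementary Section S1.6 gives the proof.

At $\theta_0$, the marginal law of these queries converges to $Q$. In the example, two matched queries per annotator thus beat any fixed number of independent queries from the same design by a factor of about $6.4$, at equal total budget.

## 7 Discussion and conclusions

Under independent acquisition, the risk formula of SM extends to a crowd exactly as far as (1.1) allows. The value of abstentions depends on their entropy as well as their Fisher information. It also depends on how queries are grouped, which a marginal design $a(y)$ does not describe.

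The results are local and rely on a correctly specified logistic response model with bounded coefficients. The lower bound does not apply if the coefficients are known to be exactly independent of the batches. Proposition 6.1 concerns nearly homogeneous annotators in the binary model. Finally, $\log\log n$ grows very slowly, so the threshold should not be read as a numerical workload recommendation.

# Supplementary Material

## S1 Proofs

The constant $C$ may change from line to line and does not depend on $n$. Put $\ell=\log\log n$, so that $m=O(\ell)$. For one annotator at $\theta_0$, write $T=T_{\theta_0}$ and

$$
P_\eta(R)=\exp\{\eta^\top T(R)-A(\eta)\},\qquad A(\eta)=\sum_t\log(1+e^{\eta^\top x_t}).
$$

The response score for $\theta$ is $V=\sum_t(R_t-r_t)q_t$.

Response probabilities are bounded away from zero and one, and (A2) gives $E_Qxx^\top\succ0$. We often use that a sum of $m$ bounded, independent, centred variables has fourth moment $O(m^2)$.

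### S1.1 Proof of Proposition 4.1

Work at $\Delta=0$, where $\eta\sim G$ is independent of $Y$. Set

$$
\delta_0=\ell^6/\log n,\qquad k_0=\lceil\ell^{-2}\log n\rceil,\qquad\lambda=k_0^{-2}.
$$

Call $R$ *isolated* if $|T(R')-T(R)|>2\delta_0$ for every pattern $R'\ne R$. Let $\mathcal C$ be the event that $R$ is not isolated. Put $\bar V(R)=E(V\mid Y,R)$. Then $|\bar V|\le Cm$ and $E|\bar V|^4\le Cm^2$.

**Isolation below the threshold.** Condition on $\eta$ with $ch(\eta)<s$, and choose $\epsilon>0$ with $ch+2\epsilon<s$.

The variable $-\log P_\eta(R)$ has mean $mh$ and variance $O(m)$. Hence $P_\eta(R)\ge e^{-(ch+\epsilon)\ell}$ with probability tending to one. The event $\mathcal D=\{\max_tp(u_t)\le e^{\epsilon\ell}\}$ also has probability tending to one, because (A2) gives

$$
m\Pr\{\log p(u)>\epsilon\ell\}\le\frac m{\epsilon\ell}\,E\bigl[\log p(u)\,\mathbf 1\{\log p(u)>\epsilon\ell\}\bigr]\to0 .
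$$

Let $R'$ be an independent copy of $R$ given $(Y,\eta)$. On $\mathcal C$, some other pattern has statistic within $2\delta_0$ of $T(R)$, and thus has probability at least $P_\eta(R)/2$. It follows that

$$
\Pr(\mathcal C\mid\eta)\le o(1)+2e^{(ch+\epsilon)\ell}\Pr\{R'\ne R,\ |T(R')-T(R)|\le2\delta_0,\ \mathcal D\mid\eta\}.
$$

Given $(R,R',\eta)$, the $u_t$ are independent with densities at most $Cp$. Choose $t$ with $R_t\ne R_t'$ and condition on the other features. The event then confines $u_t$ to the part of a ball of radius $2\delta_0$ where $p\le e^{\epsilon\ell}$. Its probability is at most $Ce^{\epsilon\ell}\delta_0^s$.

Since $\delta_0^s=e^{-(s+o(1))\ell}$, we obtain $\Pr(\mathcal C\mid\eta)\to0$. Dominated convergence gives

$$
\Pr\{\mathcal C,\ ch(\eta)\le s\}\to0. \tag{S1}
$$

**Interpolation of the score.** For $\xi\in\mathbb R^{s+1}$, define

$$
L(\xi)=\sum_{R\text{ isolated}}\bar V(R)\,\bigl(1-|\xi-T(R)|/\delta_0\bigr)_+ .
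$$

The summands have disjoint supports. Hence $|L|\le Cm$, the Lipschitz constant of $L$ is at most $Cm/\delta_0$, and $L(T(R))=\bar V(R)\mathbf 1_{\mathcal C^c}$.

All values of $T$ lie in a cube $[-Cm,Cm]^{s+1}$. Map this cube onto $[0,1]^{s+1}$ by applying an affine function of $e^{\lambda\xi_i}$ in each coordinate. The affine coefficients are $O(1/\lambda)$, and the inverse map is $Cm$-Lipschitz.

Jackson's theorem approximates a Lipschitz function on the unit cube by a polynomial of degree at most $k_0$ in each variable. The uniform error is at most $C/k_0$ times the Lipschitz constant, and the polynomial can be taken to depend linearly on the function. By Chebyshev expansion, the sum of its absolute coefficients is at most $C^{k_0}$ times its supremum.

Substituting back gives

$$
L_0(\xi)=\sum_{l\in\{0,\dots,k_0\}^{s+1}}c_l\,e^{\lambda l^\top\xi},
$$

with coefficients measurable in $Y$. On the cube,

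$$
|L_0-L|\le\frac{Cm^2}{\delta_0k_0}=o(1),\qquad\sum_l|c_l|\le e^{Ck_0\log k_0}=n^{o(1)}.
$$

**The perturbation.** Let $\mathcal H^-=\{\eta:\eta+[0,1/k_0]^{s+1}\subset\mathcal H\}$. Define

$$
v^0(\eta)=\sum_lc_l\,e^{A(\eta)-A(\eta-\lambda l)}(g\mathbf 1_{\mathcal H^-})(\eta-\lambda l),\qquad v_n=v^0-g\int v^0 .
$$

These functions vanish outside $\mathcal H$. They are bounded by $n^{o(1)}$, because $A$ is $Cm$-Lipschitz. A change of variables gives

$$
\frac{\int P_\eta(R)v^0(\eta)\,d\eta}{\int P_\eta(R)g(\eta)\,d\eta}=L_0(T(R))\Pr(\eta\in\mathcal H^-\mid Y,R).
$$

The score of the submodel is therefore $\zeta-E(\zeta\mid Y)$, where

$$
\zeta=\bar V-L_0(T)\Pr(\eta\in\mathcal H^-\mid Y,R).
$$

Since $G(\mathcal H\setminus\mathcal H^-)\le C/k_0$, we have $E|\zeta-\bar V\mathbf 1_{\mathcal C}|^2=o(1)$. The information is consequently at most

$$
E(\bar V\bar V^\top\mathbf 1_{\mathcal C})+o(m)\,\mathrm{Id}.
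$$

If $c=0$, (S1) and Cauchy–Schwarz finish the proof.

**Nuisance adjustment.** Suppose $c>0$, so that $m\to\infty$. Take a matrix function $B'(\eta)$ such that $gB'$ is continuously differentiable and has compact support in the interior of $\mathcal H$.

We have $\nabla_\eta\log P_\eta=\sum_t(R_t-r_t)x_t$. Integration by parts shows that

$$
E(B'\nabla_\eta\log P_\eta\mid Y,R)=-E\{g^{-1}\operatorname{div}(gB')\mid Y,R\}=O(1).
$$

Thus $\bar V=E(S'\mid Y,R)+O(1)$, where $S'=\sum_t(R_t-r_t)(q_t-B'x_t)$. The event $\mathcal C$ is determined by $(Y,R)$. Conditional Jensen, (S1) and the fourth-moment bound now give

$$
E(\bar V\bar V^\top\mathbf 1_{\mathcal C})\preceq m\int_{ch>s}E_Q\{w(q-B'x)(q-B'x)^\top\}\,dG+o(m)\,\mathrm{Id}.
$$

Such functions $B'$ are dense in $L^2(G)$. Letting $B'$ approach $B_\eta$ proves the proposition. ∎

### S1.2 Proof of the lower bound in Theorem 3.1

Draw the annotators independently from the submodel of Proposition 4.1, with $|\Delta|\le M/\sqrt N$. For large $n$ the conditional densities are positive. The $\eta_j$ are iid with a law within $N^{-1/2+o(1)}$ of $G$ in total variation. Empirical measures on a box converge at a polynomial rate, so these crowds belong to $\mathcal G_n$.

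The first two $\Delta$-derivatives of the log probability of $R$ given $Y$ are bounded by $n^{o(1)}$. The information bound of Proposition 4.1 therefore holds uniformly on this ball.

The label score is centred given $(Y,R)$. It is thus orthogonal to the response score and adds $m\{\int I_L\,dG+o(1)\}$ per annotator. The total information is at most $N\{I_c+o(1)\mathrm{Id}\}$.

Choose a smooth prior supported in the ball, with information matrix $\mathcal I_0\preceq CNM^{-2}\mathrm{Id}$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes mean-square-error matrix below by $\{E\mathcal I(\Delta)+\mathcal I_0\}^{-1}$, where $\mathcal I(\Delta)$ is the model information. For the posterior mean $\bar\theta$, which lies within $M/\sqrt N$ of $\theta_0$, assumption (A3) gives

$$
2N\,E\,\mathcal E(d_{\bar\theta};\theta)\ge\operatorname{tr}\{H_R(I_c+CM^{-2}\mathrm{Id})^{-1}\}-o(1).
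$$

It remains to allow arbitrary classifiers. The Bayes classifier maximizes the posterior mean $\bar\tau_z(y)$ of $\tau_z(y;\theta)$. With $F(y)=\max_z|f_z(y)|$, Taylor's theorem gives

$$
|\bar\tau_z(y)-\tau_z(y;\bar\theta)|\le CM^2F(y)^2/N .
$$

The Bayes classifier and $d_{\bar\theta}$ can disagree only on the set $D_n$ where the two largest class probabilities at $\theta_0$ differ by at most $CMF(y)/\sqrt N$. Their Bayes risks differ by at most $CM^2N^{-1}\int_{D_n}F^2dP_Y$. This is $o(1/N)$ because ties are null.

The minimax risk dominates the Bayes risk. Letting $n\to\infty$ and then $M\to\infty$ gives the bound. ∎

### S1.3 A discrepancy bound for response patterns

From now on, $m\to\infty$. The batch averages of $wxx^\top$, $wqx^\top$, $wqq^\top$, $rJ$ and the response entropy satisfy a uniform law of large numbers over $\mathcal H$. We may therefore restrict attention to sets of batches, of probability tending to one, on which they converge uniformly.

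Let $\widehat B_\eta$ and $\widehat S_\eta$ be the versions of $B_\eta$ and $S_\eta$ with $E_Q$ replaced by the batch average. Then

$$
E(|\widehat S_\eta-S_\eta|^2\mid Y)=o(m). \tag{S2}
$$

**Lemma S1.** *Let $\mathcal H_n$ be a deterministic set of $O(m^{s+1})$ points of $\mathcal H$ satisfying $ch(\eta)\ge s+\gamma$. With $Q^m$-probability tending to one,*

$$
\bigl|E_{\theta_0,\eta}\bigl[S\,\mathbf 1\{\varphi(T_\vartheta)>0\}\mid Y\bigr]\bigr|\le m^{1/4}
$$

*simultaneously for all $\eta\in\mathcal H_n$, all coordinates $S$ of $\widehat S_\eta$, all $\varphi\in\mathcal P_{2k}$ and all $|\vartheta-\theta_0|\le n^{-1/4}$.*

*Proof.* We may assume $c>0$. Write $S=\sum_t(R_t-r_t)e_t$. The $e_t$ are bounded and satisfy $\sum_tw_te_tx_t=0$.

Choose $\epsilon>0$ with $(5c+s)\epsilon<\gamma$, and put $\delta=k^{-1-\epsilon}$. For large $n$,

$$
\delta^{-s}e^{-m(h-5\epsilon)}\le e^{-m/C},\qquad k\delta\le e^{-m/C}. \tag{S3}
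$$

**Truncation.** Cover the range of $u$ by finitely many disjoint cubes, discarding those of probability zero. Let $\bar u_t$ be the centre of the cube containing $u_t$. Define $\bar P_\eta$ by replacing each $u_t$ by $\bar u_t$ in $P_\eta$. Fix the mesh so that $|\log\bar P_\eta-\log P_\eta|\le\epsilon m$, and put

$$
\mathcal T=\{R:\bar P_\eta(R)\le e^{-m(h-3\epsilon)}\}.
$$

This set depends on the batch only through $\bar u$. On it, $P_\eta\le e^{-m(h-4\epsilon)}$. Off it, $-\log P_\eta<m(h-2\epsilon)$. Hoeffding's inequality therefore gives $P_\eta(\mathcal T^c)\le e^{-m/C}$ on the retained batches.

For a function $f$ of the pattern, define a signed measure on $\mathbb Z\times\mathbb R^s$ by

$$
\nu_f(\mathcal A)=E\bigl[f(R)\,\mathbf 1\{R\in\mathcal T,\ T(R)\in\mathcal A\}\mid Y\bigr].
$$

Its Fourier transform $\widehat\nu_f$ is indexed by $\xi=(\xi_0,\xi')\in[-\pi,\pi]\times\mathbb R^s$. Let $K$ be the uniform law on the ball of radius $\delta$ about the origin in $\{0\}\times\mathbb R^s$. Then $\int|\widehat K|^2\le C\delta^{-s}$.

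**High frequencies.** Take $f\in\{1,R_1,\dots,R_m\}$, and let $R'$ be a conditionally independent copy of $R$. Averaging over all batches gives

$$
E|\widehat\nu_f(\xi)|^2=E\bigl[f(R)f(R')\,\mathbf 1\{R,R'\in\mathcal T\}\,e^{i\xi^\top(T(R)-T(R'))}\bigr].
$$

Condition on $(\bar u,R,R')$. The $u_t$ are then independent. When $R_t\ne R'_t$, the density of $u_t$ is proportional to $p\,w$ on its cube.

As $\eta$ and the cube vary, these densities form a compact subset of $L^1$. By the Riemann–Lebesgue lemma, there is a constant $\Xi$ such that their transforms all have modulus at most $\epsilon$ for $|\xi'|>\Xi$. For such $\xi$,

$$
E|\widehat\nu_f(\xi)|^2\le E\bigl[\mathbf 1\{R'\in\mathcal T\}\,\epsilon^{\#\{t:R_t\ne R_t'\}}\bigr]\le e^{-m(h-4\epsilon)}(1+\epsilon)^m .
$$

The last step sums over $R'$ given $(Y,R)$.

Apply (S3), Markov's inequality and a union bound over $f$ and $\mathcal H_n$. With probability tending to one,

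$$
\int_{|\xi'|>\Xi}|\widehat\nu_f\widehat K|^2\,d\xi\le e^{-m/C}
$$

for all these $f$ and $\eta$. The same bound follows for $f=S$, which is a linear combination of them with coefficients $O(m)$.

**Low frequencies.** With probability tending to one,

$$
m^{-1}\sum_t(1-\cos\xi^\top x_t)\ge|\xi|^2/C\qquad\text{whenever }|\xi_0|\le\pi,\ |\xi'|\le\Xi .
$$

Near zero this follows from $E_Qxx^\top\succ0$ and boundedness of $x$. Elsewhere it follows from the uniform law of large numbers, since (A2) gives $E_Q\cos\xi^\top x<1$.

Put $\phi_t=1-r_t+r_te^{i\xi^\top x_t}$. Since $|\phi_t|^2=1-2w_t(1-\cos\xi^\top x_t)$, we have $\prod_t|\phi_t|\le e^{-m|\xi|^2/C}$. Also,

$$
E(Se^{i\xi^\top T}\mid Y)=\sum_te_tw_t(e^{i\xi^\top x_t}-1)\prod_{t'\ne t}\phi_{t'} .
$$

For small $\xi$, $(e^{i\xi^\top x_t}-1)/\phi_t=i\xi^\top x_t+O(|\xi|^2)$. The linear terms cancel because $\sum_tw_te_tx_t=0$. The modulus is therefore at most $Cm|\xi|^2e^{-m|\xi|^2/C}$. For $\xi$ bounded away from zero, the triangle inequality gives the same bound.

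Truncation to $\mathcal T$ changes these transforms by an exponentially small amount. Combining the two frequency ranges with Plancherel's theorem gives

$$
\|\nu_1*K\|_2+\|\nu_S*K\|_2\le Cm^{-(s+1)/4}. \tag{S4}
$$

By Hoeffding's inequality, $T$ lies within $\sqrt m\log m$ of its conditional mean, except with probability $Ce^{-(\log m)^2/C}$. Cauchy–Schwarz on that ball, enlarged by $\delta$, gives

$$
\|\nu_S*K\|_1\le C(\log m)^{(s+1)/2}. \tag{S5}
$$

**Polynomial level sets.** We may set $\varphi=0$ outside the $O(m^{s+1})$ cells that contain values of $T_\vartheta$. Let $\mathcal A=\{\varphi>0\}$. Write $\partial_\delta\mathcal A$ for the set of points of $\mathbb Z\times\mathbb R^s$ within distance $\delta$ of its boundary. That boundary is contained in cell faces and zero sets of nonzero polynomials.

We use the following theorem of Wongkew (1993). For a nonzero polynomial of degree at most $k$ on $\mathbb R^s$, the $\delta$-neighbourhood of its zeros in a ball of fixed radius has volume at most $C\sum_{i=1}^s(k\delta)^i$. Hence

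$$
\operatorname{vol}(\partial_{2\delta}\mathcal A)\le Cm^{s+1}k\delta .
$$

By (S3), (S4) and Cauchy–Schwarz,

$$
\nu_1(\partial_\delta\mathcal A)\le(\nu_1*K)(\partial_{2\delta}\mathcal A)\le e^{-m/C}.
$$

Finally, $|T_\vartheta-T|\le Cmn^{-1/4}\le\delta$. Thus $\mathbf 1_{\mathcal A}(T_\vartheta)=(\mathbf 1_{\mathcal A}*K)(T)$ unless $T\in\partial_\delta\mathcal A$. It follows that

$$
|E\{S\mathbf 1_{\mathcal A}(T_\vartheta)\mid Y\}|\le\|\nu_S*K\|_1+Cm\{\nu_1(\partial_\delta\mathcal A)+P_\eta(\mathcal T^c)\}.
$$

By (S5), this is at most $m^{1/4}$ for large $n$. ∎

### S1.4 Proof of Proposition 5.1

All expectations in this proof are conditional on the batch.

**Part (i).** On a window $W$, the pattern probabilities at $(\vartheta,\eta)$ have the form

$$
P_W\exp\{\eta^\top(T_\vartheta-T_W)\},
$$

where $P_W$ is constant and the exponent is bounded. The projection $\Pi_\vartheta$ acts separately on each window. It is therefore bounded by $C$ on $L^2$ of this law, and it commutes with multiplication by functions constant on windows.

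Since $\mathrm{Id}-\Pi_\vartheta$ annihilates constants, we may centre each $R_t$ in the definition of $D_\vartheta$. This gives the second-moment bound. Contraction in $\ell^2$ gives $|\chi_\vartheta|\le Cm2^{m/2}=n^{o(1)}$.

On each window, $\chi_\vartheta$ is orthogonal to the degree-$k$ Taylor polynomial of the exponential above. Its mean is thus at most $C^{k+1}\sqrt m/(k+1)!$ in norm, which is below $n^{-2}$ for large $n$.

**Reduction of part (ii).** If $|\eta-\eta'|\le1/m$, then $P_\eta\le CP_{\eta'}$ and $|S_\eta-S_{\eta'}|\le C$. It is enough to treat $1/m$-nets of the two sets $\{ch\ge s+\gamma\}$ and $\{ch\le s-\gamma\}$. Let $\Omega_n$ be the retained batches on which Lemma S1 holds for the first net. The likelihood ratio between $\vartheta$ and $\theta_0$ is $1+O(mn^{-1/4})$.

There are $O(m^{s+1})$ windows, so $P_\eta\{W(R)\}\ge m^{-s-2}$ with probability $1-O(1/m)$. Moreover,

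$$
|W(R)|\asymp P_\eta\{W(R)\}/P_\eta(R),\qquad-\log P_\eta(R)=m\{h(\eta)+o_p(1)\}.
$$

Thus $\log|W(R)|/\log k=ch(\eta)+o_p(1)$. The indicator $\widehat\iota=\mathbf 1\{|W(R)|>k^s\}$ equals $\iota(\eta)$ with probability tending to one.

The map $\eta\mapsto E_{\vartheta,\eta}T_\vartheta$ has Jacobian at least $(m/C)\mathrm{Id}$ on $\mathcal H$. Hence

$$
|\widehat\eta_W-\eta|\le\frac Cm\,|T_W-E_{\vartheta,\eta}T_\vartheta|=O_p(m^{-1/2}).
$$

All these estimates are uniform. The vector $\widehat\iota\,\widehat\eta_W-\iota\eta$ is bounded, constant on windows and $o_p(1)$. By boundedness of the projection and Cauchy–Schwarz,

$$
E|\chi_\vartheta-\iota D_\vartheta\eta|^2\le C\,E\Bigl[\Bigl|\sum_t(R_t-r_t)\dot x(Y_t;\vartheta)\Bigr|^2\,|\widehat\iota\,\widehat\eta_W-\iota\eta|^2\Bigr]=o(m).
$$

This settles the case $\iota=0$.

Suppose $\iota=1$. Since $\mathrm{Id}-\Pi_\vartheta$ annihilates affine functions of $T_\vartheta$,

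$$
D_\vartheta\eta=(\mathrm{Id}-\Pi_\vartheta)\{\widehat S_\eta+O(mn^{-1/4})\}.
$$

In view of (S2), it remains to prove $E(\Pi_\vartheta S)^2=o(m)$ for each coordinate $S$ of $\widehat S_\eta$.

**The projection is negligible.** On each window, $\sum(\Pi_\vartheta S)^2=\sum S\,\Pi_\vartheta S$. Multiplying by $P_W$ and summing over windows gives

$$
E_{\vartheta,\eta}(\Pi_\vartheta S)^2\le C\,E_{\vartheta,\eta}\bigl[S\,(\Pi_\vartheta S)\,e^{-\eta^\top(T_\vartheta-T_W)}\bigr].
$$

Replace the exponential by its degree-$k$ Taylor polynomial, and change the law to that at $\theta_0$. Each change costs $o(1)$. We obtain $\varphi\in\mathcal P_{2k}$ with

$$
E\varphi(T_\vartheta)^2\le Cm,\qquad E(\Pi_\vartheta S)^2\le C\,E\{S\varphi(T_\vartheta)\}+o(1).
$$

The truncation of $\varphi$ at $\pm m^{2/3}$ equals

$$
\int_0^{m^{2/3}}\bigl(\mathbf 1\{\varphi>\lambda\}-\mathbf 1\{-\varphi>\lambda\}\bigr)\,d\lambda .
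$$

By Lemma S1, it contributes at most $2m^{11/12}$ to $E(S\varphi)$. By the inequalities of Hölder and Chebyshev, the remainder contributes at most

$$
\|\varphi\|_2\,\|S\|_4\,\Pr(|\varphi|>m^{2/3})^{1/4}\le Cm^{11/12}.
$$

This proves (ii). ∎

### S1.5 Proof of Theorem 5.2 and the upper bound in Theorem 3.1

**The preliminary estimator.** In the multinomial logistic model, $J(y;\theta)\succeq J(y;\theta_0)/C$ on $\Theta$. Apply Hoeffding's inequality first to the features and then conditionally to the responses. Outside an event of probability $Ce^{-N/C}$, the negative label Hessian is at least $(N/C)\mathrm{Id}$ throughout $\Theta$. In particular, $\widehat I\succeq\mathrm{Id}/C$ there.

The label scores at $\theta_n$ are bounded, and are independent and centred given the features and responses. Strong concavity and Hoeffding's inequality therefore give

$$
\Pr(\sqrt N|\widetilde\theta-\theta_n|>\lambda)\le Ce^{-\lambda^2/C}\qquad(\lambda>0). \tag{S6}
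$$

**Expansion at a deterministic point.** Take $\vartheta_n=\theta_0+O(N^{-1/2})$. Condition on all features and coefficients, so that the annotators are independent. Write $E_j$ for conditional expectation at $\theta_n$, and put $S_j=S_{\eta_j}$ and $\iota_j=\iota(\eta_j)$.

The fraction of annotators not covered by Proposition 5.1(ii) is at most $G(|ch-s|\le\gamma)+o_p(1)$. Use part (i) for these annotators and let $\gamma\downarrow0$. This gives

$$
N^{-1}\sum_jE_j|\chi_{\vartheta_n,j}-\iota_jS_j|^2\to0\quad\text{in probability}. \tag{S7}
$$

The function $\iota$ is $G$-almost everywhere continuous. The uniform laws for batch averages and the convergence of $G_n$ therefore imply that

$$
N^{-1}\sum_j\iota_jE_j(S_jS_j^\top)\qquad\text{and}\qquad N^{-1}\sum_j\iota_jE_j(S_jV_j^\top)
$$

both converge in probability to $\int\iota I_R\,dG$. The average label information converges to $\int I_L\,dG$. Every summand is bounded by $n^{o(1)}$, so Chebyshev's inequality gives $\widehat I(\vartheta_n)\to I_c$ in probability.

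Expanding the response likelihood ratio and using Proposition 5.1(i) yields

$$
E_j\chi_{\vartheta_n,j}=E_j(\chi_{\vartheta_n,j}V_j^\top)(\theta_n-\vartheta_n)+O(m^3/N).
$$

Combine this with (S7) and the Taylor expansion of the label score. We obtain

$$
X(\vartheta_n)=X_n^*+I_c\sqrt N(\theta_n-\vartheta_n)+o_p(1),
$$

where

$$
X_n^*=N^{-1/2}\sum_j\{\Lambda_j(\theta_n)+\iota_j(S_j-E_jS_j)\}.
$$

The label and response terms are orthogonal. The conditional Lindeberg theorem gives $X_n^*\Rightarrow\mathcal N(0,I_c)$.

**Substitution of the preliminary estimator.** We use Le Cam's discretization argument. A ball of radius $M/\sqrt N$ contains boundedly many grid points. By (S6), both limits above therefore remain valid with $\vartheta_n$ replaced by $\widetilde\theta$. Consequently,

$$
\sqrt N(\widehat\theta-\theta_n)=I_c^{-1}X_n^*+o_p(1).
$$

**Moments and risk.** Let $|\vartheta-\theta_0|\le n^{-1/4}$. The chi-square divergence between the pattern laws at $\theta_n$ and $\vartheta$ is at most $Cm|\vartheta-\theta_n|^2$.

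By Proposition 5.1(i), each term $\Lambda_j(\vartheta)+\chi_{\vartheta,j}$ thus has conditional mean at most $Cm|\vartheta-\theta_n|+n^{-2}$ in norm. Its variance is $O(m)$ and its size is at most $n^{o(1)}$. Rosenthal's inequality gives

$$
E|X(\vartheta)|^8\le C(1+\sqrt N|\vartheta-\theta_n|)^8 .
$$

Summing over the grid points in this ball and using (S6),

$$
E\bigl[|X(\widetilde\theta)|^4\,\mathbf 1\{|\widetilde\theta-\theta_0|\le n^{-1/4}\}\bigr]\le\sum_\vartheta\bigl\{E|X(\vartheta)|^8\,\Pr(\widetilde\theta=\vartheta)\bigr\}^{1/2}\le C .
$$

The events on which $\widetilde\theta$ leaves the ball or the Hessian bound fails have probability at most $Ce^{-\sqrt n/C}$. Since $\Theta$ is bounded, $E|\sqrt N(\widehat\theta-\theta_n)|^4\le C$.

Assumption (A3) and boundedness of the risk now give the risk limit in Theorem 5.2. The sequences of parameters and crowds were arbitrary, so the upper bound in Theorem 3.1 follows. ∎

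### S1.6 Proof of Proposition 6.1

Put $e_j=b_j-b$. Let $r_j(y)$ be annotator $j$'s response probability at signed distance $y$ from the true boundary. This is an even function. Define

$$
F_j(y)=r_j(y)\{\lambda_j+\sigma(\beta y)-\tau_j\}.
$$

Given the past, $y_j$ and $\eta_j$, the mean of $X_j$ is

$$
F_j(y_j+e_j)-F_j(y_j-e_j).
$$

It vanishes at $e_j=0$ for every $\beta$ and $\eta_j$.

At $(\beta,\eta_j,e_j)=(\beta_0,\eta^\circ,0)$, we have $r_j'(y_j)=\beta_0w\lambda_j$. Hence $F_j'(y_j)=\beta_0\kappa_j$ and $E(X_j^2\mid y_j)=2\kappa_j$, where

$$
\kappa_j=w\lambda_j^2+r\,\tau_j(1-\tau_j),\qquad\beta_0^2E\kappa_j=i^\circ .
$$

Fix $\epsilon'\in(0,1/2)$. The $y_j$ are bounded and $|e_j|\le2\epsilon_0$. By the mean value theorem and uniform continuity, for small $\epsilon_0$ the variable $X_j'=\beta_0X_j/(2i^\circ)$ satisfies

$$
e_jE(X_j'\mid\text{past})\ge(1-\epsilon')e_j^2,\qquad E(X_j'^2\mid\text{past})\le\frac{1+\epsilon'}{2i^\circ},
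$$

however $\eta_j$ is chosen. Projection does not increase the distance to $b$, so

$$
Ee_{j+1}^2\le\Bigl\{1-\frac{2(1-\epsilon')}j\Bigr\}Ee_j^2+\frac{1+\epsilon'}{2i^\circ j^2}.
$$

For $j\ge2$, the same recursion holds for the supremum in the proposition.

Chung's (1954) lemma states that $a_{j+1}\le(1-\alpha/j)a_j+C_0/j^2$, with $\alpha>1$, implies $\limsup ja_j\le C_0/(\alpha-1)$. Therefore

$$
\limsup_{n\to\infty}\ \sup\ 2n\,Ee_{n+1}^2\le\frac{1+\epsilon'}{(1-2\epsilon')\,i^\circ}.
$$

Choosing $\epsilon'$ small enough completes the proof. ∎
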